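# Vanishing Nonlinear Label Budgets: A Geometric Criterion for Every Compact Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A pilot-affine predictor treats $k$ of its $n$ labels arbitrarily and the others affinely. Sharp risk laws are known for a fixed smooth manifold. We determine when $k=o(n)$ suffices for an arbitrary sequence of known compact models in Gaussian white noise, in any ambient dimension. If $n\varepsilon^2\to\infty$, a vanishing fraction attains risk $(1+o(1))\varepsilon^2$ exactly when every ball of radius $\rho\ge\varepsilon$ has a list of $\exp(o(n\rho^2))$ affine estimators containing one of that risk for each model point in the ball. The same condition characterizes when averaging over a growing number of data blocks attains that risk. A finite-sample version, for risks at least $1/n$, determines the nonlinear fraction up to a cube, and the cube cannot be improved. We also show that every average of $M>1$ block estimators is dominated by a rule with nonlinear fraction $M^{-1/2}$. Applications cover manifolds of growing dimension, low-rank matrices and Besov bodies.

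## 1 Introduction

Nonlinear estimators can outperform affine ones by adapting to the target. Anonymous (2026) asked how many labels this adaptation has to use. In that paper's *pilot-affine* class, $k$ labels select an affine map, which is then applied to the other $n-k$. For a fixed smooth manifold, the paper derives a staircase of risks and shows that $\sqrt n\ll k\ll n$ gives the unrestricted leading risk.

On a fixed manifold, nonlinearity improves only a constant. Its large benefits occur in high-dimensional and nonparametric models, which usually have no tangent space at the relevant scale. For which of these models can a vanishing fraction of the labels do all the nonlinear work?

We answer this for all compact Gaussian models whose effective dimension $d=n\varepsilon^2$ diverges, where $\varepsilon^2$ is the target risk. Classical minimax theory counts the *points* needed to cover a ball of radius $\rho$ in the model, and allows $\exp(O(n\rho^2))$ of them. Our criterion counts *affine subspaces of dimension $O(d)$*, and allows $\exp(o(n\rho^2))$. Counting affine estimators in place of subspaces gives the exact leading constant.

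Two effects explain the criterion. A pilot carries at most $k\rho^2/2$ nats about a target in a ball of radius $\rho$, which limits how many maps it can usefully choose among. Conversely, choosing a map is much cheaper than estimating the target. The pilot's estimation error is of order $d/k$, but it compares $e^H$ maps with error of order $\sqrt{dH}/k$. When $H=o(d)$, this can be negligible relative to $d/n$ with $k=o(n)$.

The paper makes three contributions.

1. **A necessary and sufficient covering law.** Theorem 3.1 characterizes the leading risks attainable with $k=o(n)$ when $d\to\infty$. It assumes no smoothness, convexity or symmetry. Theorem 3.3 gives finite-sample bounds with universal constants and an optimal exponent.
2. **One pilot replaces block averaging.** A pilot of size $\sqrt{mn}$ reproduces the mean of any average of estimators on blocks of size $m<n$, with no larger covariance (Theorem 4.1). The covering law therefore also decides when averaging works.
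3. **Budget laws in high dimension.** We treat growing manifolds with controlled reach and covering number, find the order of the risk for low-rank matrices, and find the exact vanishing-budget risk on Besov bodies with $p\ge2$.

## 2 Related work

**Two-stage estimation.** One-step correction goes back to Le Cam (1956), and Su & Wang (2025) analyze a subsampled version. The closest work is Anonymous (2026), which introduces the class studied here. Besides fixed manifolds and their perturbations, it treats one growing sequence of three-dimensional rotation orbits.

**Entropy and affine risk.** Le Cam (1973) and Birgé (1983) relate unrestricted risk to local entropy, and our localization step uses their argument. Donoho et al. (1990) and Donoho & Johnstone (1998) compare affine and unrestricted risk, the two endpoints of the budget. Approximation by lists of subspaces appears in nonlinear widths (Temlyakov, 1998) and in upper bounds for model selection (Barron et al., 1999). Here a local form of it is necessary as well as sufficient.

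**Selecting affine estimators.** Our selection step adapts exponential weighting of unbiased risk estimates (Leung & Barron, 2006; Dalalyan & Salmon, 2012). We estimate the risk that a map will have on a much larger sample. That prediction quality can be assessed before a predictor can be learned is due to Kong & Valiant (2018). It parallels the gap between testing and estimation (Jia & Polyanskiy, 2025).

**Block averaging.** Guarantees and failures are known for particular local estimators (Zhang et al., 2015; Rosenblatt & Nadler, 2016; Banerjee et al., 2019). Derumigny & Schmidt-Hieber (2023) give general bias–variance inequalities and apply them to several models. We optimize over all local estimators and obtain a condition on the model itself.

## 3 A covering law for nonlinear label budgets

Let $T\subset\mathbb R^N$ be known, nonempty and compact. For $v\in T$, $0<k<n$ and $r=n-k$, observe
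$$Z_0=v+k^{-1/2}\xi_0,\qquad Z_1=v+r^{-1/2}\xi_1,$$
with independent standard Gaussian vectors $\xi_0,\xi_1$. Budgets are precisions and may be real. Define
$$R(k)=\inf_{A,b}\sup_{v\in T}\mathbb E\|A(Z_0,\omega)Z_1+b(Z_0,\omega)-v\|^2,$$
over Borel $A,b$ and an independent seed $\omega$. Balls $B(x,\rho)$ are closed. Unless stated otherwise, $c,C$ are positive universal constants.

A *readout* is a pair $a=(A,y)$, with $A$ symmetric, $0\preceq A\preceq I$ and $y\in\mathbb R^N$. It acts by $z\mapsto y+A(z-y)$. Its risk on $n$ labels is
$$\ell_v(a)=\|(I-A)(v-y)\|^2+\|A\|_F^2/n.$$
Every affine map is dominated by a readout (Lemma A.1).

An *$M$-block average* splits the labels into $M$ independent observations with law $N(v,MI/n)$, applies an arbitrary estimator to each, and averages the results.

**Theorem 3.1 (When a vanishing fraction suffices).** *Let $T_n\subset\mathbb R^{N_n}$ be any nonempty compact sets, and suppose $n\varepsilon_n^2\to\infty$. The following are equivalent.*

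*(a) Some $k_n=o(n)$ satisfies $R(k_n)\le(1+o(1))\varepsilon_n^2$.*

*(b) There is $\delta_n\to0$ such that, for all large $n$, every $x$ and every $\rho\ge\varepsilon_n$, some list $\mathcal L$ of readouts satisfies*
$$\log|\mathcal L|\le\delta_n n\rho^2,\qquad \min_{a\in\mathcal L}\ell_v(a)\le(1+\delta_n)\varepsilon_n^2\quad\text{for all }v\in T_n\cap B(x,\rho).$$

*(c) For some $M_n\to\infty$, an $M_n$-block average has worst-case risk at most $(1+o(1))\varepsilon_n^2$.*

Condition (b) involves no data: the member of the list is chosen with knowledge of $v$. At the level of rates, it becomes a statement about distances to affine subspaces.

**Corollary 3.2 (Covering by affine subspaces).** *In the same setting, $R(k_n)=O(\varepsilon_n^2)$ for some $k_n=o(n)$ if and only if the following holds for some constant $C'$, some $\delta_n\to0$ and all large $n$. Every $T_n\cap B(x,\rho)$ with $\rho\ge\varepsilon_n$ lies within distance $C'\varepsilon_n$ of a union of at most $\exp(\delta_nn\rho^2)$ affine subspaces of dimension at most $C'n\varepsilon_n^2$.*

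### 3.1 Finite budgets and the cube law

For finite samples, we replace a list by a probability measure on readouts, and its logarithmic size by relative entropy. Define
$$G(\kappa)=\sup_{x\in\mathbb R^N}\ \inf_Q\ \sup_{v\in T}\ \inf\Big\{\int\ell_v\,dQ':\ \mathrm{KL}(Q'\|Q)\le\frac\kappa2\|v-x\|^2\Big\}.$$
This is the best risk obtainable when the choice of readout may use $\kappa\rho^2/2$ nats at distance $\rho$ from a reference point.

**Theorem 3.3 (Finite-sample covering law).** *For every nonempty compact $T$, every $0<k<n$ and every $0<\eta\le1$,*
$$G(k)\ \le\ R(k)\ \le\ \frac{1+\eta}{1-k/n}\,\max\Big\{G\Big(\frac{c\eta^2k^3}{n^2}\Big),\frac1n\Big\}.\tag{1}$$

Suppose $G(\gamma n)$ first reaches a given risk, at least $1/n$, at a small value $\gamma$. Then a nonlinear fraction $\gamma$ is necessary. A fraction $C(\gamma/\eta^2)^{1/3}$ is sufficient, up to the displayed factor in risk. Neither the ambient dimension nor any logarithm enters.

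The attaining rule splits its pilot in two. The first half finds a rough location $x$. The second draws a readout by exponential weighting, with the measure $Q$ attached to $x$ as prior.

**Proposition 3.4 (The cube is optimal).** *For each integer $J\ge2$ there is $C_J$ such that, for all large integers $n$ and $k=\sqrt n/(10J)$, some finite model has*
$$G(C_Jk^3/n^2)\le3,\qquad R(k)\ge J/4.$$

Thus $(k/n)^3$ in (1) cannot be replaced by a function of larger order as $k/n\to0$, even at the price of a universal factor in risk. The lower bound in (1) is attained up to constants in Corollary 5.2. Appendix A proves the covering laws.

## 4 Replacing block averaging by one pilot

A block average processes every label nonlinearly, but only $m$ labels at a time. With $Y\sim N(v,I/m)$, its optimal risk is
$$R_{\rm avg}(m)=\inf_g\sup_{v\in T}\Big\{\|\mathbb Eg(Y)-v\|^2+\frac mn\operatorname{tr}\operatorname{Cov}g(Y)\Big\}.$$
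We use this formula for all real $0<m\le n$.

**Theorem 4.1 (Domination at the geometric mean).** *Let $m>0$, $\sqrt{mn}\le k<n$ and $w=1-k/n$.*

*(i) Given a Borel $g$, put $h(z)=\mathbb Eg(z+(1/m-1/k)^{1/2}\xi)$, with $\xi$ standard Gaussian. At every $v$ where $g(Y)$ is square integrable, the pilot-affine rule*
$$\widehat v=h(Z_0)+w\{Dh(Z_0)(Z_1-Z_0)+\Delta h(Z_0)/k\}\tag{2}$$
*has mean $\mathbb Eg(Y)$ and covariance $\preceq(m/n)\operatorname{Cov}g(Y)$.*

*(ii) Let $m,k,n$ be integers, let $X_1,\dots,X_n$ be i.i.d. with any law, and let $g$ be a symmetric square-integrable function of $m$ observations. Let $U_0$ average $g$ over all $m$-subsets of the first $k$ observations. Let $U_1$ average it over all $m$-subsets having exactly one later observation. Then $(1-mw)U_0+mwU_1$ has mean $\mathbb Eg$ and covariance $\preceq(m/n)\operatorname{Cov}g$.*

Given its pilot, the rule in (ii) is additive in the remaining observations. With binary labels it is therefore affine in those labels, for any covariate distribution.

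In the Gaussian model, part (i) and a direct converse give
$$(1-k/m)\,R_{\rm avg}(m)\ \le\ R(k)\ \le\ R_{\rm avg}(k^2/n),\qquad k<m\le n.\tag{3}$$
The order $\sqrt{mn}$ is already necessary on the unit circle. Appendix B proves these statements and the equivalence of (a) and (c).

## 5 Budget laws in high dimension

The first application lets both dimensions of a manifold grow.

**Corollary 5.1 (Growing manifolds).** *Let $T_n$ be a compact smooth $d$-dimensional submanifold without boundary, with reach at least $\tau$. Suppose $e^H$ balls of radius $\tau/4$ centered on $T_n$ cover it. If $d\to\infty$ and $d+H=o(n\tau^2)$, then (a)–(c) hold with $\varepsilon_n^2=d/n$, in any ambient dimension.*

For low-rank matrices, a constant fraction of the labels must be nonlinear to reach the rate $qp/n$ when $q\ll p$. Up to constants, the best rule either discards the main block or ignores the rank.

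**Corollary 5.2 (Low-rank matrices).** *Let $T$ consist of the $p\times p$ matrices of rank at most $q$ and operator norm at most one, where $1\le q\le p$. For $p\ge C$ and $p\le k\le n/2$, with universal constants,*
$$R(k)\asymp G(k)\asymp\min\{qp/k,\ p^2/n\}.$$

Finally, fix $\alpha>0$ and $p,q\in[1,\infty]$. With levels $v_j\in\mathbb R^{2^j}$, $0\le j\le\log_2n$, define the Besov body and a benchmark by
$$T_n=\big\{v:\|(2^{j(\alpha+1/2-1/p)}\|v_j\|_p)_j\|_q\le1\big\},\qquad e_n^2=\max_{\|(2^{j\alpha}u_j)_j\|_q\le1}\sum_j\frac{2^ju_j^2}{2^j+nu_j^2}.$$

**Corollary 5.3 (Besov bodies).** *If $p\ge2$, every $k=o(n)$ has $R(k)\ge(1-o(1))e_n^2$, and some $k=o(n)$ has $R(k)\sim e_n^2$. If $p<2$, every $k=o(n)$ has $n^{2\alpha/(2\alpha+1)}R(k)\to\infty$.*

The leading risk is therefore the same for all $p\ge2$. For $p<2$ and $\alpha>1/p$, the unrestricted rate is $n^{-2\alpha/(2\alpha+1)}$ (Donoho & Johnstone, 1998). It is lost however slowly $k/n$ vanishes. By (3), it is also lost by every average over a diverging number of blocks. Appendix C proves the corollaries.

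## 6 Discussion and conclusion

Whether a vanishing pilot suffices is decided by how many different affine estimators the model requires locally. A manifold with enough reach needs one tangent projection over many estimation radii. Low-rank matrices and Besov bodies with $p<2$ need exponentially many readouts.

The covering laws assume a known model and Gaussian white noise, and we make no claim of efficient computation. The functional $G$ determines the fraction only up to a cube, so (1) does not replace exact budget exponents such as the manifold staircase. Proposition 3.4 shows the obstacle: parts of a model can be far apart while mixtures over them are indistinguishable to the pilot.

## Appendix guide

Appendix A proves the covering laws and the optimality of the cube. Appendix B treats block averaging and completes Theorem 3.1. Appendix C derives the applications.

## A Covering laws

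We first extract measures on readouts from a pilot-affine rule. We then build a rule from such measures, by localization and selection. The last step converts between measures and finite lists.

We use two standard facts. Data processing for relative entropy gives, for any event $E$ with $Q'(E)>0$,
$$Q(E)\ge\exp\{-(\mathrm{KL}(Q'\|Q)+\log2)/Q'(E)\}.\tag{4}$$
If $V$ has covariance $\Sigma$, completing the square gives
$$\min_{A,b}\big\{\mathbb E\|AV+b-V\|^2+\|A\|_F^2/n\big\}=f(\Sigma):=\operatorname{tr}\{\Sigma(I+n\Sigma)^{-1}\}.\tag{5}$$

### A.1 Readouts and the lower bound

The reduction to symmetric contractions is classical (Cohen, 1966).

**Lemma A.1 (Normal form).** *Each pair $(A,b)$ determines, in a Borel way, a readout $a$ with $\ell_v(a)\le\|Av+b-v\|^2+\|A\|_F^2/n$ for all $v$. Each readout $a$ determines an affine subspace $F_a$ such that $\ell_v(a)\le\lambda$ implies $\dim F_a\le4n\lambda$ and $\operatorname{dist}(v,F_a)^2\le4\lambda$.*

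*Proof.* Put $D=I-A$, $y=D^+b$ and $S=(D^TD)^{1/2}$. Then $\|Dv-b\|\ge\|D(v-y)\|=\|S(v-y)\|$. Since $\operatorname{tr}D\le\operatorname{tr}S$, we also have $\|I-S\|_F\le\|A\|_F$. Capping the eigenvalues of $S$ at one preserves both bounds, and $(I-S,y)$ is then a readout.

For a readout $(A,y)$, let $F_a$ pass through $y$ along the eigenvectors of $A$ with eigenvalue above $1/2$. There are at most $4\|A\|_F^2$ of them, and $I-A\succeq I/2$ on their orthogonal complement. □

Take a pilot-affine rule with worst-case risk at most $\lambda$. For any $x\in\mathbb R^N$, let $Q_x$ be the law of its normalized readout when $Z_0\sim N(x,I/k)$. Since $r<n$, Lemma A.1 and data processing give
$$\int\ell_v\,dQ_v\le\lambda,\qquad\mathrm{KL}(Q_v\|Q_x)\le\frac k2\|v-x\|^2\qquad(v\in T).\tag{6}$$
This proves $G(k)\le R(k)$.

### A.2 Localization and selection

Say that $\mathsf H(\lambda,\kappa)$ holds if there are probability measures $Q_x$ and $Q_{x,v}$ on readouts, for $x,v\in T$, with
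$$\int\ell_v\,dQ_{x,v}\le\lambda,\qquad\mathrm{KL}(Q_{x,v}\|Q_x)\le\kappa(\|v-x\|^2+\lambda).$$

**Lemma A.2 (Localization).** *Assume $\mathsf H(\lambda,\kappa)$, with $\lambda\ge1/n$, $0<s\le n$ and $\kappa\le s/4096$. From $Y\sim N(v,I/s)$ one can compute $\widehat x$, taking finitely many values in $T$, with $\sup_{v\in T}\mathbb E\|\widehat x-v\|^2\le Cn\lambda/s$.*

*Proof.* Put $d=n\lambda\ge1$ and $t^2=2^{14}d/s$, so that $t\ge128\sqrt\lambda$. Let $S$ be a maximal $t$-separated subset of $T$.

Fix $x\in T$ and $\rho\ge t$. For $v\in S\cap B(x,\rho)$, Markov's inequality gives $Q_{x,v}(\ell_v\le2\lambda)\ge1/2$. The relative entropy is at most $2\kappa\rho^2$, so (4) gives
$$Q_x(\ell_v\le2\lambda)\ge\tfrac14e^{-4\kappa\rho^2}.$$

Now fix a readout $a$, and consider the points of $S\cap B(x,\rho)$ with $\ell_v(a)\le2\lambda$. If there are any, then $\dim F_a\le8d$ and they lie within $\sqrt{8\lambda}$ of $F_a$. Their projections onto $F_a$ are $t/2$-separated and lie in a ball of radius $\rho$. By volume, there are at most $(5\rho/t)^{8d}$ of them. Integrating this count against $Q_x$ yields
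$$\log|S\cap B(x,\rho)|\le\log4+4\kappa\rho^2+8d\log(5\rho/t)\le4\kappa\rho^2+16d\rho^2/t^2\le s\rho^2/512.$$

Let $\widehat x$ be a nearest point of $S$ to $Y$, and let $x_0\in S$ be within $t$ of $v$. A point at distance at least $\rho\ge4t$ from $x_0$ can be selected only if the noise component in its direction is at least $\rho/2-t\ge\rho/4$. This has probability at most $e^{-s\rho^2/32}$. A union bound gives
$$\Pr\{\rho\le\|\widehat x-x_0\|<2\rho\}\le e^{s\rho^2/128-s\rho^2/32}\le e^{-s\rho^2/64}.$$
Sum over $\rho=2^jt$, $j\ge2$, using $st^2\ge2^{14}$. We obtain $\mathbb E\|\widehat x-x_0\|^2\le17t^2$, and hence $\mathbb E\|\widehat x-v\|^2\le36t^2$. □

**Lemma A.3 (Selection for a larger sample).** *Let $Y=v+s^{-1/2}\xi$ with $\xi$ standard Gaussian, $0<s\le n$ and $0<\eta<1$. For a probability measure $Q$ on readouts, define*
$$\widehat\ell(a)=\|(I-A)(Y-y)\|^2+\frac{\operatorname{tr}(2A-A^2)}s+\frac{\|A\|_F^2}n,\qquad d\widehat Q\propto e^{-\beta\widehat\ell}\,dQ,\qquad\beta=\frac{\eta s^2}{8n}.$$
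*For every $v$ and every probability measure $Q'$,*
$$(1-\eta)\,\mathbb E\int\ell_v\,d\widehat Q\le\int\ell_v\,dQ'+\frac{8n}{\eta s^2}\mathrm{KL}(Q'\|Q).$$

*Proof.* Assume the right side is finite. Put $K=2A-A^2$ and $u=(I-A)^2(v-y)$. Then
$$\widehat\ell(a)=\ell_v(a)+W_a+\|\xi\|^2/s,\qquad W_a=\frac{2\langle u,\xi\rangle}{\sqrt s}-\frac{\xi^TK\xi-\operatorname{tr}K}s.$$
The term $\|\xi\|^2/s$ cancels from $\widehat Q$, which removes the ambient dimension.

For a standard normal $\zeta$ and $0\le b\le1/4$, direct integration gives $\log\mathbb Ee^{t\zeta+b(\zeta^2-1)}\le t^2+2b^2$. Apply this in an eigenbasis of $K$. We have $0\preceq K\preceq I$, $\beta/s\le1/8$, $\|K\|_F\le2\|A\|_F$ and $\|u\|\le\|(I-A)(v-y)\|$. Hence
$$\log\mathbb Ee^{-\beta W_a}\le\frac{4\beta^2\|u\|^2}s+\frac{8\beta^2\|A\|_F^2}{s^2}\le\frac{8\beta^2n}{s^2}\ell_v(a)=\eta\beta\ell_v(a).\tag{7}$$

Let $\mathcal Z=\int e^{-\beta(\ell_v+W)}dQ$, which is finite because $\widehat\ell\ge0$. Jensen's inequality under $\widehat Q$ gives
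$$(1-\eta)\beta\int\ell_v\,d\widehat Q\le\log\int e^{-\beta W-\eta\beta\ell_v}dQ-\log\mathcal Z.$$
The first term has nonpositive expectation by Jensen's inequality and (7). The variational formula for relative entropy gives
$$-\log\mathcal Z\le\beta\int(\ell_v+W)\,dQ'+\mathrm{KL}(Q'\|Q).$$
Finally $\mathbb E\int W\,dQ'=0$. Fubini's theorem applies because $\mathbb EW_a^2\le8n\ell_v(a)/s^2$. □

**Proposition A.4 (Attainment).** *Assume $\mathsf H(\lambda,\kappa)$, with $\lambda\ge1/n$, $0<\eta\le1$ and $\kappa\le c\eta^2k^3/n^2$. Then $R(k)\le(1+\eta)\lambda n/r$.*

*Proof.* With an independent standard Gaussian seed $\xi'$, the vectors $Z_0\pm k^{-1/2}\xi'$ are independent observations of precision $s=k/2$. Apply Lemma A.2 to the first. Apply Lemma A.3 to the second, with prior $Q_{\widehat x}$ and parameter $\eta/4$, and draw $\widehat a\sim\widehat Q$. The rule is Borel because $\widehat x$ takes finitely many values.

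Conditionally on $\widehat x$, take $Q'=Q_{\widehat x,v}$. For small enough $c$,
$$(1-\eta/4)\,\mathbb E\ell_v(\widehat a)\le\lambda+\frac{32n\kappa}{\eta s^2}\Big(\frac{Cn\lambda}s+\lambda\Big)\le(1+\eta/4)\lambda.$$
Thus $\mathbb E\ell_v(\widehat a)\le(1+\eta)\lambda$. Applying $\widehat a$ to $Z_1$ has risk at most $(n/r)\mathbb E\ell_v(\widehat a)$. □

Every $\lambda>G(\kappa)$ satisfies $\mathsf H(\lambda,\kappa)$. Letting $\lambda\downarrow\max\{G(\kappa),1/n\}$ completes Theorem 3.3.

### A.3 Equivalence with finite lists

Drop the index $n$ and write $d=n\varepsilon^2\to\infty$.

**From (b) to (a).** For $x\in T$, let $\mathcal L_j$ be the list for $B(x,2^j\varepsilon)$, and put
$$Q_x=\sum_{j\ge0}2^{-j-1}\operatorname{Unif}(\mathcal L_j).$$
Given $v$, take the least $j$ with $\|v-x\|\le2^j\varepsilon$. Let $Q_{x,v}$ be the point mass at the best readout of $\mathcal L_j$ for $v$. Then
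$$\mathrm{KL}(Q_{x,v}\|Q_x)\le4^j\delta d+(j+1)\log2\le4^j(\delta d+1)\le4n(\delta+1/d)(\|v-x\|^2+\varepsilon^2).$$
So $\mathsf H((1+\delta)\varepsilon^2,\kappa)$ holds with $\kappa=4n(\delta+1/d)=o(n)$. Apply Proposition A.4 with $\eta=k/n=(\kappa/(cn))^{1/5}\to0$.

**From (a) to (b).** Choose $\eta\to0$ slowly enough that
$$R(k)<(1+\eta)\varepsilon^2,\qquad \frac k{n\eta}\to0,\qquad\frac{\log d}{\eta d}\to0.$$
Fix $\rho\ge\varepsilon$ and a nonempty $S=T\cap B(x,\rho)$. Use the measures in (6). For $v\in S$, Markov's inequality gives $Q_v\{\ell_v\le(1+2\eta)\varepsilon^2\}\ge\eta/3$. By (4),
$$Q_x\{\ell_v\le(1+2\eta)\varepsilon^2\}\ge p_*:=\exp\{-3(k\rho^2/2+\log2)/\eta\}.$$
Condition $Q_x$ on the closed set $\{a:\min_{v\in S}\ell_v(a)\le4\varepsilon^2\}$, and call the result $\widetilde Q$. The displayed bound remains true for $\widetilde Q$.

We sample a list from $\widetilde Q$. A net of $S$ could introduce the ambient dimension, so we use a linear representation of the loss instead. Readouts in the conditioning set satisfy $\|A\|_F\le2\sqrt d$ and $\|(I-A)(x-y)\|\le3\rho$. With $u=v-x$ and $K=2A-A^2$,
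$$\ell_v(a)=\|u\|^2-\langle K,uu^T\rangle+2\langle(I-A)^2(x-y),u\rangle+\ell_x(a)=\langle\Phi(a),\Psi(v)\rangle,$$
where
$$\Phi(a)=\big(\rho^2,\,-\rho^2K,\,2\rho(I-A)^2(x-y),\,\ell_x(a)\big),\qquad\Psi(v)=\Big(\frac{\|u\|^2}{\rho^2},\frac{uu^T}{\rho^2},\frac u\rho,1\Big).$$
These satisfy $\|\Phi(a)\|\le C\sqrt d\,\rho^2$ and $\|\Psi(v)\|\le2$.

Let $\chi$ equal one below $(1+2\eta)\varepsilon^2$, vanish above $(1+3\eta)\varepsilon^2$, and be linear between. Draw $a_1,\dots,a_L$ independently from $\widetilde Q$. Symmetrization and the Rademacher contraction inequality (Ledoux & Talagrand, 1991) give, with independent signs $\sigma_i$,
$$\mathbb E\sup_{v\in S}\Big\{\int\chi(\ell_v)\,d\widetilde Q-\frac1L\sum_i\chi(\ell_v(a_i))\Big\}\le\frac4{\eta\varepsilon^2L}\,\mathbb E\Big\|\sum_i\sigma_i\Phi(a_i)\Big\|\le\frac{Cn\rho^2}{\eta\sqrt L}.$$
For $L=\lceil(2Cn\rho^2/(\eta p_*))^2\rceil$, the right side is at most $p_*/2$. Each integral is at least $p_*$. Hence some sample has $\min_i\ell_v(a_i)\le(1+3\eta)\varepsilon^2$ for all $v\in S$. Since $n\rho^2\ge d$,
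$$\frac{\log L}{n\rho^2}\le C\Big(\frac k{n\eta}+\frac{\log d}{\eta d}\Big)\longrightarrow0,$$
uniformly in $x$ and $\rho$. This is (b).

**Proof of Corollary 3.2.** Apply the equivalence to a constant multiple of $\varepsilon$. Lemma A.1 converts readouts into affine subspaces. Conversely, projection onto an affine subspace $F$ has loss $\operatorname{dist}(v,F)^2+\dim F/n$. Enlarging the smallest balls by a constant factor only multiplies $\delta$ by a constant. □

### A.4 Optimality of the cube

We build $J$ well-separated pieces that the pilot cannot tell apart. The hiding step is a random-code argument in the manner of Wyner (1975).

Write $\mathbb R^N=E_0\oplus E_1\oplus\dots\oplus E_J$, with each block of dimension $n$. Put $\rho^2=n/(40k)$ and $L=\lceil e^{n/20}\rceil$. Draw codes $\mathcal X_1,\dots,\mathcal X_J\subset E_0$, each with $L$ independent uniform points of $\{\pm\rho/\sqrt n\}^n$.

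By Hoeffding's inequality, all code points are at mutual distance at least $\rho$, except with probability at most $(JL)^2e^{-n/8}\to0$. Let $g_j$ be the density of $L^{-1}\sum_{x\in\mathcal X_j}N(x,I/k)$ relative to $\nu=N(0,I/k)$. Independence of the code points gives
$$\mathbb E\|g_j-g_l\|_{L^2(\nu)}^2\le2e^{k\rho^2}/L\longrightarrow0.$$
Fix separated codes whose mixtures have pairwise total variation $o(1)$. Define
$$T=\bigcup_{j=1}^JT^{(j)},\qquad T^{(j)}=\{x+u:\ x\in\mathcal X_j,\ u\in\{\pm\sqrt{J/n}\}^n\subset E_j\}.$$

**Covering bound.** Given a reference point, at most one piece is closer to it than $\rho/2$. Call its index $j_0$, chosen arbitrarily if there is none. Let $Q$ be uniform on the $J$ projections onto $E_0+E_{j_0}+E_j$.

For $v\in T^{(j_0)}$, every one of them has loss at most 3, so take $Q'=Q$. For $v$ in another piece $T^{(j)}$, take the $j$th projection, at relative entropy $\log J$. Thus $G(\kappa)\le3$ for $\kappa=8\log J/\rho^2=C_Jk^3/n^2$.

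**Risk bound.** Put the uniform prior on $T$. Let $P_j$ be the pilot law given piece $j$, let $P$ be their average, and let $p_j(Z_0)$ be the posterior probability of piece $j$. Set $\mu=kJ/n=1/(10\sqrt n)$.

Under $P_j$, the pilot coordinates outside $E_0$ are independent of those in $E_0$. Their $\chi^2$-divergence from pure noise is $(\cosh\mu)^n-1\le e^{1/200}-1$. Hence $\mathrm{TV}(P_j,P)\le1/4$ for large $n$. Since $Jp_j=dP_j/dP$,
$$\mathbb E\min\{Jp_j,1\}\ge3/4.$$

By the law of total covariance, the posterior covariance on $E_1\oplus\dots\oplus E_J$ dominates the diagonal matrix with entries
$$\frac Jn\,p_j\,b_{ij},\qquad b_{ij}=1-\tanh^2\big(k\sqrt{J/n}\,Z_{0,ij}\big).$$
Here $\mathbb E(1-b_{ij})\le\mu+\mu^2\le1/4$. Apply (5) conditionally on the pilot. The function $f$ is increasing in the eigenvalues, so it is monotone in the matrix order and does not increase under compression. Using $z/(1+nz)\ge\min\{nz,1\}/(2n)$,
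$$R(k)\ge\frac1{2n}\sum_{i\le n,\,j\le J}\mathbb E\big[b_{ij}\min\{Jp_j,1\}\big]\ge\frac J4.$$
This proves Proposition 3.4. □

## B Block averaging

### B.1 Proof of Theorem 4.1

Both constructions are linear in $g$, so it suffices to treat scalar $g$. In both, the $j$th orthogonal component of $\operatorname{Var}g$ is multiplied by at most $\theta^jc_j$, where
$$\theta=m/k,\qquad c_j=(1-wj)^2+jw(1-w)=1-jw+j(j-1)w^2.$$
We first show that
$$\theta^jc_j\le m/n\qquad(j\ge1).\tag{8}$$
We have $m/n=\theta(1-w)$, and $k^2\ge mn$ gives $\theta\le1-w$. For $j=1$, (8) is an equality. For $j\ge2$ it suffices to prove $c_j\le(1-w)^{-(j-2)}$, which is clear for $j=2$.

For $j\ge3$, the first four terms of the binomial series give
$$(1-w)^{-(j-2)}-c_j\ge(j-1)w\Big\{2-\frac{j+2}2w+\frac{j(j-2)}6w^2\Big\}.$$
At $j=3$ the expression in braces is $(1-w)(4-w)/2\ge0$. For $j\ge4$ its discriminant is negative, because $3(j+2)^2<16j(j-2)$. This proves (8).

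**Gaussian observations.** The smoothing variance is below $1/m$, so square integrability and Cauchy–Schwarz make $h$ finite and smooth everywhere. Expand $g(v+\xi/\sqrt m)=\sum_j\gamma_j(\xi)$ into Hermite components. Mehler's formula gives
$$H(\xi):=h(v+\xi/\sqrt k)=\sum_j\theta^{j/2}\gamma_j(\xi).$$
The operator $\mathcal N=\xi\cdot\nabla-\Delta$ multiplies component $j$ by $j$, and $\mathbb E\|\nabla H\|^2=\sum_jj\theta^j\mathbb E\gamma_j^2$. In these coordinates, (2) reads
$$\widehat v=(H-w\mathcal NH)(\xi_0)+w\sqrt{k/r}\,\langle\nabla H(\xi_0),\xi_1\rangle.$$
Its mean is $\gamma_0=\mathbb Eg(Y)$. Since $w^2k/r=w(1-w)$, its variance is $\sum_{j\ge1}\theta^jc_j\mathbb E\gamma_j^2$. Now apply (8).

**General observations.** Use the decomposition of Hoeffding (1948),
$$g=\mathbb Eg+\sum_{\emptyset\ne S\subset\{1,\dots,m\}}g_{|S|}(X_S).$$
Terms with different index sets are orthogonal. With $\zeta_j=\mathbb Eg_j^2$, we have $\operatorname{Var}g=\sum_j\binom mj\zeta_j$. Put $\theta_j=\binom mj/\binom kj\le\theta^j$.

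Consider $(1-mw)U_0+mwU_1$, whose mean is $\mathbb Eg$. A $j$-subset of the pilot has coefficient
$$(1-mw)\theta_j+mw\,\theta_j\frac{m-j}m=\theta_j(1-wj).$$
A $j$-subset with exactly one later observation has coefficient
$$\frac{mw}r\binom{m-1}{j-1}\Big/\binom k{j-1}=\theta_j\frac{k-j+1}n,$$
and there are $r\binom k{j-1}$ such subsets. No other subsets occur. The variance at order $j$ is therefore
$$\binom mj\zeta_j\,\theta_j\Big\{(1-wj)^2+\frac{jr(k-j+1)}{n^2}\Big\}\le\binom mj\zeta_j\,\theta^jc_j.$$
Apply (8) again. □

### B.2 Converse and sharpness

The right inequality in (3) is Theorem 4.1(i) with $m=k^2/n$.

For the left inequality, take a pilot-affine rule $(A,b)$. Run it on a block of $m$ labels, with $k$ pilot labels and $m-k$ main labels. With $e=Av+b-v$, the averaging objective equals
$$\|\mathbb Ee\|^2+\frac mn\Big(\operatorname{tr}\operatorname{Cov}e+\frac{\mathbb E\|A\|_F^2}{m-k}\Big)\le\frac m{m-k}\,\mathbb E\Big(\|e\|^2+\frac{\|A\|_F^2}r\Big).$$
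Conditioning on the sufficient block mean gives a nonrandomized $g$ with the same mean and no larger variance. This proves (3).

In Theorem 3.1, (a) now implies (c) with $M=\lfloor\sqrt{n/k}\rfloor$, and (c) implies (a) with $k=n/\sqrt M$. This completes that theorem.

**The order $\sqrt{mn}$ is necessary.** Let $T$ be the unit circle, and let $\Theta$ be the angle between $Y$ and $v$. By symmetry, $g(Y)=Y/(\|Y\|\,\mathbb E\cos\Theta)$ is unbiased. Taylor expansion gives $\mathbb E\cos\Theta=1-1/(2m)+O(m^{-2})$. Hence, for large $m$,
$$nR_{\rm avg}(m)\le m\{(\mathbb E\cos\Theta)^{-2}-1\}\le1+C/m.$$
For the unit circle, Theorem 3.2 of Anonymous (2026) states that $nR(k)\to1+\tau/(2+\tau)$ when $n/k^2\to\tau\in(0,\infty)$. With $m$ fixed and $k\sim c\sqrt{mn}$, this limit is $1+1/(1+2c^2m)$. It exceeds $1+C/m$ when $c^2=1/(4C)$ and $m>2C$.

## C Applications

### C.1 Growing manifolds

Put $\varepsilon^2=d/n$ and $\rho_0=(\tau\varepsilon^3)^{1/4}$. The assumptions give $\varepsilon\ll\rho_0\ll\tau$.

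By Federer (1959, Theorem 4.18), every $v\in T_n$ is within $\|v-y\|^2/(2\tau)$ of the affine tangent space at $y\in T_n$. On $T_n\cap B(y,\rho_0)$, tangent projection therefore has loss at most $\varepsilon^2\{1+\varepsilon/(4\tau)\}$.

For $t\le\tau/4$, a $t/2$-separated subset of $T_n\cap B(y,t)$ projects to a $t/4$-separated subset of a $d$-ball of radius $t$. Hence $9^d$ balls of radius $t/2$ centered on $T_n$ cover $T_n\cap B(y,t)$.

Now cover $T_n\cap B(x,\rho)$ by balls of radius $\rho_0$ centered on $T_n$. One ball suffices if $2\rho\le\rho_0$. Otherwise iterate the preceding bound, starting from the given global cover when $\rho>\tau/8$. The logarithm of the number of balls is at most
$$Cd\rho^2/\rho_0^2+64H\rho^2/\tau^2=o(n\rho^2),$$
uniformly in $\rho$. The tangent projections at their centers verify (b), which proves Corollary 5.1. □

### C.2 Lower bounds from concentration

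The next lemma uses the information bound on selection bias of Russo & Zou (2016).

**Lemma C.1 (Concentrated priors).** *Let $V\in T$ have covariance $\Sigma$. Suppose every convex 1-Lipschitz $F$ satisfies $\log\mathbb Ee^{t(F(V)-\mathbb EF(V))}\le t^2\sigma^2/2$ for all real $t$. Then*
$$\sqrt{G(k)}\ge\sqrt{f(\Sigma)}-\sigma-\sigma\sqrt{k\operatorname{tr}\Sigma}.$$

*Proof.* The function $F_a(v)=\sqrt{\ell_v(a)}$ is convex and 1-Lipschitz. Its second moment is at least $f(\Sigma)$ by (5), and its variance is at most $\sigma^2$. So $\mathbb EF_a(V)\ge\mu:=\sqrt{f(\Sigma)}-\sigma$.

Take $\lambda>G(k)$ and a corresponding $Q$ at $x=\mathbb EV$. For every $v\in T$ and $t>0$, the variational formula for relative entropy gives
$$t(\mu-\sqrt\lambda)\le\frac k2\|v-x\|^2+\log\int e^{t(\mu-F_a(v))}\,dQ(a).$$
Average over $V$. By Jensen's inequality, the right side becomes at most $(k\operatorname{tr}\Sigma+t^2\sigma^2)/2$. Optimize $t$ and let $\lambda\downarrow G(k)$. □

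We use two standard concentration results.

- If $V$ consists of independent blocks, each of norm at most $b$, the hypothesis holds with $\sigma=Cb$ (Maurey, 1991).
- Functions on $SO(p)\times SO(p)$ that are 1-Lipschitz in the Frobenius metric satisfy the same moment bound under Haar measure, with $\sigma=C/\sqrt p$ for $p\ge3$ (Meckes, 2019, Theorem 5.17).

**Proof of Corollary 5.2.** The rule $Z_1$ has risk at most $2p^2/n$. The best rank-$q$ approximation of $Z_0$ has an error of rank at most $2q$ and operator norm at most $2\|\xi_0\|_{\rm op}/\sqrt k$. Its risk is thus at most $Cqp/k$.

For the lower bound, let $V=bU\Pi W^T$. Here $U,W$ are independent Haar rotations, $\Pi$ is a rank-$q$ projection, and $b^2=c_1\min\{p/k,\,p^2/(qn)\}$ with $c_1\le1$. Then $V\in T$, $\Sigma=(qb^2/p^2)I\preceq I/n$ and $\sigma\le Cb/\sqrt p$. Lemma C.1 gives
$$\sqrt{G(k)}\ge b\sqrt q\,\big(2^{-1/2}-Cp^{-1/2}-C\sqrt{c_1}\big).$$
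Take $c_1$ small and $p$ large, and use $G\le R$. □

**Proof of Corollary 5.3.** First let $p\ge2$. Testing one level with $2^j\asymp n^{1/(2\alpha+1)}$ shows that $ne_n^2$ grows at least as a positive power of $n$.

For $v\in T_n$, Hölder's inequality shows that $u_j=\|v_j\|_2$ is feasible in the definition of $e_n$. Multiplying level $j$ by the best scalar gives loss $2^ju_j^2/(2^j+nu_j^2)$. Rounding that scalar to $\{0,1/n,\dots,1\}$ adds at most $2/n^2$. One list of $\exp(O(\log^2n))$ readouts therefore verifies (b), and Theorem 3.1 gives attainment.

For the lower bound, take a maximizer $(u_j)$ and fix $t>0$. Give the coordinates independent signs, with squared magnitude $\min\{2^{-j}u_j^2,\,t/n\}$ at level $j$. This prior is supported on $T_n$, and
$$f(\Sigma)\ge\frac t{1+t}e_n^2,\qquad\operatorname{tr}\Sigma\le(1+t)f(\Sigma),\qquad\sigma^2\le\frac{Ct}n.$$
For $k=o(n)$, Lemma C.1 yields $R(k)\ge(1-o(1))f(\Sigma)$. Let $n\to\infty$ and then $t\to\infty$.

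Now let $p<2$, and fix a power of two $t$. Use the level whose size $D$ is the largest power of two not exceeding $(nt^{2/p-1})^{1/(2\alpha+1)}$. For large $n$, we have $t\le D\le n$. Split this level into groups of size $t$. Independently in each group, put one entry $\pm\sqrt{t/n}$, with uniform sign and position.

The Besov norm is $D^{\alpha+1/2}t^{1/2-1/p}n^{-1/2}\le1$. On this level $\Sigma=I/n$, and $\sigma^2\le Ct/n$. For $k=o(n)$, Lemma C.1 gives $R(k)\ge(1-o(1))D/(2n)$. Hence
$$\liminf_n\,n^{2\alpha/(2\alpha+1)}R(k)\ge\tfrac14\,t^{(2/p-1)/(2\alpha+1)}.$$
Letting $t\to\infty$ completes the proof. □
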